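# Estimation with Norm Regularization under Two Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for regression with an arbitrary norm are usually stated in terms of Gaussian widths and proved for sub-Gaussian designs. We show that no tail assumption is needed. For any norm, any noise with finite variance, and any non-degenerate design with two moments, the parameter can be estimated with error $O(\sigma w/\sqrt n)$ from essentially $O(w^2)$ samples. Here $w$ is the Gaussian width of the descent cone at the parameter, and the estimator knows neither $w$ nor the norm of the parameter. We then determine when this bound can be reached by convex programming. A polylogarithmic number of norm regularized programs suffices if the design is correlated with a sub-Gaussian vector. This covers heavy-tailed independent entries, for which the Lasso can need polynomially many samples. Such a vector exists if and only if no projection of the design can be compressed, in the sense of rate-distortion theory. For compressible designs we prove a lower bound against all adaptive sequences of norm regularized programs.

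## 1 Introduction

A structured parameter $\theta^*\in\mathbb R^p$ is commonly estimated from samples $(X_i,y_i)_{i\le n}$ by solving
$$\hat\theta=\operatorname*{argmin}_\theta\ \mathcal L(\theta)+\lambda R(\theta),\tag{1}$$
with a convex loss $\mathcal L$ and a norm $R$. Four ingredients govern the error: the norm, the design, the loss and the noise. Banerjee, Chen, Fazayeli and Sivakumar [1] gave an analysis that covers all norms at once. For sub-Gaussian designs and sub-Gaussian noise of unit variance, their main result is
$$\|\hat\theta-\theta^*\|\le C\,\frac{\psi(E_r)\,w(\Omega_R)}{\sqrt n}\qquad\text{for } n\ge C\,w^2(\bar A_r).\tag{2}$$
Here $w$ is the Gaussian width, $\Omega_R$ is the unit ball of $R$, and $E_r=\{\Delta:R(\theta^*+\Delta)\le R(\theta^*)+R(\Delta)/\beta\}$ for some $\beta>1$. Further, $\psi(E_r)=\sup_{\Delta\in E_r}R(\Delta)/\|\Delta\|$ and $\bar A_r=\operatorname{cone}(E_r)\cap S^{p-1}$. They raise the question of a geometric analysis for general norms under heavy-tailed designs.

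For Gaussian and sub-Gaussian designs, the width of the descent cone can replace both complexity terms in (2), provided the estimator is tuned with information about $\theta^*$ [2,3,4]. Beyond these designs the picture is incomplete. Bounds for sub-exponential designs involve larger complexity measures [5,6]. The small-ball method and median-of-means tournaments allow heavy tails [7,8,9], but use an empirical width that can exceed the Gaussian width by a power of $p$. For the estimator (1) this loss is real [10].

Gaussian widths have been recovered in special cases: unconditional index sets with about $\log p$ moments [11], elliptical designs [12], and independent entries with more than four moments, up to an additive $o(p)$ in the sample size [13]. The closest general result is due to Bartl and Mendelson [14]. Under a moment equivalence condition, they learn a given convex class at a rate governed by Gaussian quantities, using a chaining procedure rather than convex programming. In our problem the relevant class $\{R\le R(\theta^*)\}$ is unknown, the width is local to $\theta^*$, and only two moments are available.

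Our results are summarized below. Let $E_c=\{\Delta:R(\theta^*+\Delta)\le R(\theta^*)\}$ and $\bar A_c=\operatorname{cone}(E_c)\cap B_2^p$.

**Recovery guarantees:** Suppose that $\mathbb E XX^T\preceq I$ and $\mathbb E|\langle X,u\rangle|\ge\alpha\|u\|$ for all $u$, that the noise has variance at most $\sigma^2$, and that $\|\theta^*\|\le r_0$. For every norm we construct an estimator that, with probability at least $1-e^{-t}$, satisfies
$$\|\hat\theta-\theta^*\|\le C_\alpha\,\sigma\sqrt{\frac{w^2(\bar A_c)+t}{n}}\qquad\text{for } n\ge C_\alpha\Big(w^2(\bar A_c)+t+\log\log\big(3+\tfrac{r_0}{\sigma}\big)\Big).\tag{3}$$
Since $E_c\subseteq E_r$, we have $w(\bar A_c)\le\psi(E_r)w(\Omega_R)$ and $w(\bar A_c)\le w(\bar A_r)+1$. So, apart from the doubly logarithmic term, (3) is at least as strong as (2), and it requires no tail condition. It extends to generalized linear models (GLMs) with a Lipschitz mean function.

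**Convex programming:** Call $Z=z(X)$ an *instrument* if it is sub-Gaussian and positively correlated with $X$ in every direction. Given an instrument, (3) is attained by solving polylogarithmically many norm regularized programs. A sub-Gaussian design is its own instrument. For a sign-symmetric design, however heavy its tails, one can take $Z=\operatorname{sign}(X)$.

**Designs that have instruments:** An instrument exists exactly when no $k$-dimensional projection of $X$ can be described accurately with far fewer than $k$ bits. This holds for all isotropic log-concave designs, and for any design of bounded covariance after a Gaussian perturbation.

**Putting the results together:** If the design is compressible, every estimator that uses the norm only through programs of the form (1) needs more samples. Thus one-dimensional marginals decide whether the Gaussian width bound is attainable, and marginals of all dimensions decide whether convex programming attains it.

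Several ideas come from earlier work. Projecting a linear statistic appears in [15], its iteration in [16], and the replacement of $X$ by a score function in [17]. Adding noise in order to reuse a sample comes from adaptive data analysis [18]. We also use Lepski's rule [19], tests on nets [20], and a resisting oracle [21]. The proof of Theorem 2 draws on known links between widths, rate-distortion functions and Gaussian channels [22,23].

Section 2 states the main theorem and reduces it to two conditions, which are verified in Sections 3 and 4. Section 4 also contains the characterization of instruments and the lower bound. Section 5 gives examples, Section 6 treats GLMs and designs without an instrument, and Section 7 concludes. Proofs are in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathbb B(u,d)=u+dB_2^p$, and $w(T)=\mathbb E\sup_{h\in T}\langle g,h\rangle$ with $g\sim N(0,I)$. A vector $N$ is *$\tau$-sub-Gaussian* if $\mathbb E e^{\langle u,N\rangle}\le e^{\tau^2\|u\|^2/2}$ for all $u$. The constants $C,c$ are absolute, and $C_\alpha\le(2/\alpha)^C$.

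## 2 Error Set and Recovery Guarantees

### 2.1 The Setting

Except in Section 6, the samples are i.i.d. copies of $(X,y)$ with
$$y=\langle X,\theta^*\rangle+\omega,\qquad \mathbb EX=0,\qquad \mathbb EXX^T\preceq I,\qquad \|\theta^*\|\le r_0.$$
The noise $\omega$ is centered and independent of $X$, with $\mathbb E\omega^2\le\sigma^2$. The numbers $r_0,\sigma>0$ are known. We measure the error set at scale $r$ by
$$w_r=w(E_c\cap rB_2^p)/r.$$
Since $E_c$ is convex and contains $0$, $w_r$ is nonincreasing in $r$, and $w_r\le w(\bar A_c)$.

**Definition 1.** An *instrument of strength $\alpha$* is a 1-sub-Gaussian vector $Z=z(X)\in\mathbb R^p$ such that $\mathbb E\langle Z,u\rangle\langle X,u\rangle\ge\alpha\|u\|^2$ for all $u$.

**Definition 2.** A *query* to $R$ is one of two operations.

1. Submit a proper closed convex function $\mathcal L$ that is bounded below, and receive a minimizer and the minimum of $\mathcal L+R$.
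2. Submit $v$ and $\rho$, and receive the Euclidean projection of $v$ onto $\rho\Omega_R$.

### 2.2 Recovery Guarantees

**Theorem 1.** *Let $R$ be any norm. Suppose that $t\ge1$ and $\epsilon>0$ satisfy*
$$n\ge C_\alpha\max\{1,\sigma^2/\epsilon^2\}\,(w_\epsilon^2+t)+C_\alpha\log\log(3+r_0/\sigma).\tag{4}$$

*(a) If $\mathbb E|\langle X,u\rangle|\ge\alpha\|u\|$ for all $u$, then an estimator depending only on the data and on $R,\alpha,\sigma,r_0$ satisfies $\|\hat\theta-\theta^*\|\le3\epsilon$ with probability at least $1-e^{-t}$.*

*(b) If an instrument of strength $\alpha$ is given, then the same guarantee holds for an estimator that uses $R$ only through $C_\alpha\log^2(2+nr_0/\sigma)$ queries. Its other operations are sample averages, vector arithmetic and Gaussian sampling.*

Neither estimator depends on $t$ or $\epsilon$. Choosing $\epsilon^2=2C_\alpha\sigma^2(w^2(\bar A_c)+t)/n$ gives (3). Approximately structured parameters are covered too, since $w_\epsilon\le R(\theta^*)w(\Omega_R)/\epsilon$.

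The hypothesis of (a) cannot be dropped. With standard Gaussian noise, the laws of the sample under $0$ and under $u$ are within $n\,\mathbb E|\langle X,u\rangle|$ in total variation.

### 2.3 The Estimator

Let $c_0$ be the absolute constant of Lemma 2 below, and let $c_1\le1$ be a small constant with $1/c_1\le(2/\alpha)^C$. Put
$$\eta=\frac{\alpha^2}{900},\qquad \Lambda=2+\frac{2}{c_0^2\eta^4},\qquad k(r)=c_1n\min\{1,r^2/\sigma^2\}.$$
The estimator alternates two randomized maps. The *denoiser* $\mathsf D_{r,k}$ does not use the sample, while the *step* $\mathsf S_r$ does. Each call uses fresh internal randomness. We require two properties.

**(D)** If $k\ge\max\{1,w_r^2\}$, $e$ is a fixed vector with $\|e\|\le r$, and $N$ is $(c_0\eta^2r/\sqrt k)$-sub-Gaussian, then
$$\mathbb P\big(\|\mathsf D_{r,k}(\theta^*+e+N)-\theta^*\|>\|e\|+\eta r\big)\le e^{-k}.$$

**(S)** If $r\le r_0$, $k(r)\ge\max\{1,w_r^2\}$, and $\theta$ is a fixed point of $\mathbb B(\theta^*,r)$, then
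$$\mathbb P\big(\|\mathsf S_r(\theta)-\theta^*\|>(1-2\eta)r\big)\le e^{-\Lambda k(r)}.$$

Set $r_j=(1-\eta)^jr_0$, $k_j=k(r_j)$ and $\tau_j=c_0\eta^2r_j/\sqrt{k_j}$. Let $J$ be the first index with $k_J<1$. Starting from $\theta_0=0$, compute for $j<J$
$$\theta_j'=\mathsf S_{r_j}(\theta_j),\qquad \theta_{j+1}=\mathsf D_{r_j,k_j}(\theta_j'+\tau_jg_j),\tag{5}$$
where the $g_j$ are independent standard Gaussian vectors. The output $\hat\theta$ is the last $\theta_j$ for which $\|\theta_j-\theta_i\|\le2r_i$ for all $i\le j$.

**Lemma 1.** *If (D), (S) and (4) hold, then $\|\hat\theta-\theta^*\|\le3\epsilon$ with probability at least $1-e^{-t}$.*

Condition (S) concerns one point at a time. This matters, because uniform statements over the error set, such as restricted eigenvalue conditions, can fail under heavy tails. The Gaussian perturbation in (5) makes the pointwise statement sufficient. It leaves $\theta_{j+1}$ with only $O(k_j/\eta^4)$ nats of information about the sample, however many iterations came before.

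## 3 Choice of the Regularization Parameter

The denoiser projects its argument $v$ onto a ball $\rho\Omega_R$. This is problem (1) with loss $\frac12\|\theta-v\|^2$ and with $\lambda$ determined by $\rho$. The ideal radius $R(\theta^*)$ is unknown. However, any larger radius works as well, as long as the ball has small width near $\theta^*$. One Gaussian vector and one query suffice to find such a radius.

Let $L=\max\{2,\lceil\log_2(r_0/r)\rceil\}$, $d_l=2^lr$, $m_l=2^ld_l\sqrt k$ and $u_L=0$. For $l=L,\dots,2$, draw $\xi_l\sim N(0,I)$ and compute
$$\rho_l=\min\big\{R(\theta):\ \|\theta-u_l\|\le2d_l,\ \langle\xi_l,\theta-u_l\rangle\ge6m_l\big\}.\tag{6}$$
Let $u_{l-1}$ be the projection of $v$ onto $\rho_l\Omega_R$. If (6) is infeasible, set $\rho_l=\infty$ and $u_{l-1}=v$. Define $\mathsf D_{r,k}(v)=u_1$.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that $\mathsf D_{r,k}$ satisfies (D) for every norm. It makes at most $2L$ queries.*

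## 4 Linear Models: Instruments and Incompressibility

**Gradient steps with an instrument:** Let $M=2\sigma+400r/\alpha^2$ and $\chi(x)=M\tanh(x/M)$. Define
$$V(\theta)=\frac1n\sum_{i=1}^nz(X_i)\,\chi\big(y_i-\langle X_i,\theta\rangle\big),\qquad \mathsf S_r(\theta)=\mathsf D_{r,\Lambda k(r)}\Big(\theta+\frac{\alpha}{20}V(\theta)\Big).\tag{7}$$

**Lemma 3.** *If $z(X)$ is an instrument of strength $\alpha$, then (7) satisfies (S).*

Lemmas 1–3 prove Theorem 1(b). The query count holds because $J$ and $L$ are both at most $C_\alpha\log(2+nr_0/\sigma)$. Besides independence, the proof uses only $\mathbb P(|\omega|\le2\sigma)\ge\frac12$, so in part (b) the noise needs no moments.

**Existence of instruments:** Write $P_F$ for the orthogonal projection onto a subspace $F$, and $I(X;U)$ for mutual information.

**Definition 3.** The design is *$a$-incompressible* if, for every subspace $F$ of dimension $k\ge1$ and every random vector $U$ jointly distributed with $X$,
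$$I(X;U)\le ak\quad\Longrightarrow\quad \mathbb E\big\|P_FX-\mathbb E[P_FX\mid U]\big\|^2\ge ak.$$

**Theorem 2.** *An $a$-incompressible design has an instrument of strength $a^{3/2}/3$. A design with an instrument of strength $\alpha$ is $(\alpha^2/9)$-incompressible.*

The instrument in Theorem 2 depends on the law of $X$, but not on the norm.

**Compressible designs:** The next result applies to any estimator that sees $R$ only through queries. The estimator may know the law of the design, choose its convex losses adaptively, and use unlimited computation between queries.

**Theorem 3.** *Suppose that the design is not $a$-incompressible, that $\omega\sim N(0,1)$, and that $n\le c/\sqrt a$. For every estimator making at most $Q\ge1$ queries, there are a norm $R$, a parameter with $\|\theta^*\|\le10$, and a correct way of answering the queries, such that*
$$w^2(\bar A_c)\le C\log(2Q)\qquad\text{and}\qquad \mathbb P\big(\|\hat\theta-\theta^*\|>0.08\big)\ge\tfrac12 .$$

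For an $a$-incompressible design, Theorems 1 and 2 give the guarantee (4) by convex programming, with a constant at most $(2/a)^C$. For any other design, every $Q$-query estimator needs a constant at least $c\,a^{-1/2}/\log(2Q)$. So incompressibility determines the best constant, up to a polynomial and the factor $\log(2Q)$.

## 5 Examples and Applications

Table 1 lists designs covered by Theorem 1(b). For each of them, standard width estimates [1,2] give squared errors of the following orders:

- $\sigma^2s\log(ep/s)/n$ for $s$-sparse vectors;
- $\sigma^2s(m+\log T)/n$ for $s$ active groups among $T$ groups of size $m$;
- $\sigma^2s(p_1+p_2)/n$ for $p_1\times p_2$ matrices of rank $s$.

| Design | Instrument | Strength |
|---|---|---|
| Isotropic and $\kappa$-sub-Gaussian | $X/\kappa$ | $1/\kappa$ |
| Sign-symmetric | $\operatorname{sign}(X)$ | $\min_j\mathbb E\lvert X^{(j)}\rvert$ |
| Independent coordinates, after differencing | $\operatorname{sign}(X)$ | $\min_j\mathbb E\lvert X^{(j)}\rvert/\sqrt2$ |
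| $k$-dimensional marginal densities at most $H^k$ | Theorem 2 | $c/H^3$ |

*Table 1: Instruments for four classes of designs. Here $X^{(j)}$ is the $j$-th coordinate.*

**Sign-symmetric and independent coordinates:** Suppose the law of $X$ is invariant under changing the signs of coordinates. Given the absolute values, the nonzero signs are independent and uniform. Hence $Z=\operatorname{sign}(X)$ is 1-sub-Gaussian and $\mathbb EZX^T=\operatorname{diag}(\mathbb E|X^{(j)}|)$. Independent coordinates reduce to this case by replacing each pair of samples with their difference divided by $\sqrt2$. No further knowledge of the law is needed.

**Comparison with the Lasso:** The following construction is essentially that of [10]. Let the entries of the design be independent copies of $\pm\frac12(1+Tb)$, with a uniform sign, $b\sim\text{Bernoulli}(T^{-2})$ and $T=Cn$. Take $\theta^*=e_1$ and $\sigma=1$.

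If $p\ge C'n^2\log(2n)$, then with probability $0.99$ the design matrix has $n$ columns that, up to signs, form $\frac12(TI+W)$ with $|W_{ij}|\le1$. Every $x\in\mathbb R^n$ is then the fit of some $\theta$ with $\|\theta\|_1\le2\|x\|_1/(T-n)$. A Lasso solution has the least $L_1$ norm among vectors with the same fit. Its fit has Euclidean norm at most twice that of the response vector, which is $O(\sqrt n)$ with probability $0.99$.

Thus $\|\hat\theta\|_1\le\frac12$, and the error is at least $\frac12$ for every $\lambda>0$. The Lasso therefore needs at least of order $\sqrt{p/\log p}$ samples on this class of designs. Theorem 1(b) needs $O(\log p)$.

**Bounded marginal densities:** Suppose every $k$-dimensional marginal has density at most $H^k$. If $D^2$ is the mean squared error in Definition 3, the maximum entropy property of the Gaussian gives
$$I(X;U)\ge-k\log H-\tfrac k2\log(2\pi eD^2/k).$$
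So the design is $(2\pi e^3H^2)^{-1}$-incompressible. For isotropic log-concave designs, $H$ is an absolute constant by the slicing theorem [24]. For $X=X'+sg$, with $X'$ arbitrary and independent of $g\sim N(0,I)$, one can take $H=1/s$.

**A gap between parts (a) and (b):** Let $X$ consist of four-wise independent signs, supported on $O(p^2)$ points [25]. Then $X$ is isotropic and $\mathbb E\langle X,u\rangle^4\le3\|u\|^4$, so Theorem 1(a) applies with $\alpha=1/\sqrt3$. Taking $U=X$ and $F=\mathbb R^p$ shows that $X$ is not $(C\log p/p)$-incompressible. On the instances of Theorem 3, $O(\log p)$ samples therefore suffice, while any estimator making polynomially many queries needs $c\sqrt{p/\log p}$.

## 6 Generalized Linear Models: Arbitrary Designs

Now let $\mathbb E[y\mid X]=\mu(\langle X,\theta^*\rangle)$, where $\mu$ is known, nondecreasing and 1-Lipschitz. The noise $y-\mathbb E[y\mid X]$ has variance at most $\sigma^2$ and may depend on $X$. We keep the assumptions $\mathbb EXX^T\preceq I$ and $\|\theta^*\|\le r_0$, and require
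$$\mathbb E\big|\mu(\langle X,\theta\rangle)-\mu(\langle X,\theta'\rangle)\big|\ge\alpha\|\theta-\theta'\|\qquad\text{for }\|\theta\|,\|\theta'\|\le3r_0.\tag{8}$$

Suppose, for example, that $\mathbb E|\langle X,u\rangle|\ge\alpha_0\|u\|$ and that $\mu'\ge\ell$ on $[-9r_0/\alpha_0,9r_0/\alpha_0]$. By Chebyshev's inequality, the two arguments of $\mu$ in (8) both lie in this interval except with probability $2\alpha_0^2/9$. Cauchy–Schwarz then gives (8) with $\alpha=\ell\alpha_0/2$. A curvature constant $\ell$ of the same kind appears in [1].

**Theorem 4.** *Under (8), the conclusion of Theorem 1(a) holds. If in addition $X$ is $\kappa$-sub-Gaussian with $\kappa\ge1$, and $y$ and $\mu$ take values in $[0,1]$, then the conclusion of Theorem 1(b) holds with $\sigma=1$ and with $\alpha^2/\kappa$ in place of $\alpha$.*

The case $\mu(x)=x$ is Theorem 1(a). The first assertion also covers logistic regression with a heavy-tailed design.

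## 7 Conclusions

Gaussian width controls estimation with any norm as soon as the design is non-degenerate and has two moments. Whether convex programming reaches this bound depends on the compressibility of the design, and not on its tails.

Some questions remain. We have not optimized the powers of $\alpha$ and $a$, and we do not know whether the $\log\log$ term in (4) is necessary. Theorem 2 does not provide an efficient construction of the instrument. For GLMs, we require a Lipschitz mean function, and our convex procedure is limited to sub-Gaussian designs and bounded responses.

# Appendix

## A Background and Preliminaries

A 1-sub-Gaussian vector $Z$ satisfies $\mathbb EZ=0$, $\mathbb EZZ^T\preceq I$ and $\mathbb E\langle Z,u\rangle^4\le16\|u\|^4$. We also use the following standard facts.

**Fact 1** (generic chaining and majorizing measures [26]). If $N$ is $\tau$-sub-Gaussian and $0\in T\subseteq dB_2^p$, then with probability at least $1-2e^{-t}$,
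$$\sup_{h\in T}\langle N,h\rangle\le C_0\tau\big(w(T)+d\sqrt t\big).$$

**Fact 2** (Gaussian concentration). If $f$ is $d$-Lipschitz, each of the events $\pm(f(g)-\mathbb Ef(g))\ge s$ has probability at most $e^{-s^2/(2d^2)}$.

**Fact 3** (Sudakov). An $s$-separated subset of $T$ has at most $\exp(Cw^2(T)/s^2)$ points.

**Fact 4** (median of means). Given $n$ i.i.d. variables of variance at most $v$ and $1\le t\le cn$, their mean can be estimated within $C\sqrt{vt/n}$ with probability at least $1-e^{-t}$.

**Fact 5.** If $G$ is standard Gaussian and independent of $X$, then $I(X;f(X)+G)\le\frac12\mathbb E\|f(X)\|^2$. If $Z$ is 1-sub-Gaussian, the Donsker–Varadhan formula gives $\mathbb E\|\mathbb E[Z\mid U]\|^2\le2I(Z;U)$.

**Fact 6** (Kantorovich duality [27]). If $G$ and $Y$ have finite second moments, the maximum of $\mathbb E\langle G,Y\rangle$ over all couplings equals $\mathbb E\phi(G)+\mathbb E\phi^*(Y)$ for some integrable pair of closed convex conjugate functions.

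## B Recovery Guarantees

**Proof of Lemma 1.** Let $j^*$ be the first index with $r_{j^*}<\epsilon$, and put $t'=t+\log(6/\eta)$. If $C_\alpha\ge(1+\log(6/\eta))/c_1$, then (4) gives
$$k_j\ge w_{r_j}^2+t'\quad(j<j^*),\qquad c_1n\ge t'+\log\log(3+r_0/\sigma).$$
In particular $j^*\le J$. For $j<j^*$, define
$$\mathcal A_j=\{\|\theta_j-\theta^*\|\le r_j,\ \|\theta_j'-\theta^*\|>(1-2\eta)r_j\},$$
$$\mathcal B_j=\{\|\theta_j'-\theta^*\|\le(1-2\eta)r_j,\ \|\theta_{j+1}-\theta^*\|>r_{j+1}\}.$$
Conditioning on $\theta_j'$ and applying (D) gives $\mathbb P(\mathcal B_j)\le e^{-k_j}$. Since $\theta_0$ is fixed, (S) gives $\mathbb P(\mathcal A_0)\le e^{-k_0}$.

Let $j\ge1$, and let $\mathcal W$ collect all randomness except $g_{j-1}$. The event $\mathcal A_j$ is determined by $\mathcal W$ and $v=\theta_{j-1}'+\tau_{j-1}g_{j-1}$. Let $\tilde{\mathbb P}$ describe the experiment in which $v$ is replaced by $\theta^*+\tau_{j-1}g_{j-1}$. The denoiser does not use the sample, so under $\tilde{\mathbb P}$ the point $\theta_j$ is independent of the sample and of the randomness of $\mathsf S_{r_j}$. Hence (S) gives $\tilde{\mathbb P}(\mathcal A_j)\le e^{-\Lambda k_j}$.

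Given $\mathcal W$, the likelihood ratio of the two laws of $v$ has second moment $\exp(\|\theta_{j-1}'-\theta^*\|^2/\tau_{j-1}^2)$ under $\tilde{\mathbb P}$. By Cauchy–Schwarz and $k_{j-1}\le2k_j$,
$$\mathbb P\big(\mathcal A_j,\ \|\theta_{j-1}'-\theta^*\|\le r_{j-1}\big)\le\exp\Big(\frac{k_{j-1}}{2c_0^2\eta^4}-\frac{\Lambda k_j}2\Big)\le e^{-k_j}.$$
By induction, outside an event of probability $2\sum_{j<j^*}e^{-k_j}$, we have $\|\theta_j-\theta^*\|\le r_j$ for all $j\le j^*$.

It remains to bound the sum. Among the indices with $r_j\le\sigma$, consecutive values of $k_j$ differ by at least $2\eta$, so these indices contribute at most $e^{-t'}/\eta$. There are at most $2\eta^{-1}\log(3+r_0/\sigma)$ other indices, and each has $k_j=c_1n$. They contribute at most $2e^{-t'}/\eta$. The failure probability is thus at most $6e^{-t'}/\eta=e^{-t}$.

On the good event, the index $j^*$ passes the selection rule. The selected index is therefore at least $j^*$, so $\|\hat\theta-\theta_{j^*}\|\le2r_{j^*}$ and $\|\hat\theta-\theta^*\|\le3r_{j^*}<3\epsilon$. ∎

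## C Choice of the Regularization Parameter

**Proof of Lemma 2.** Take $c_0=1/(160C_0)$. For $\rho\ge R(\theta^*)$, put
$$T_l(\rho)=(\rho\Omega_R-\theta^*)\cap d_lB_2^p.$$
Its width is continuous and nondecreasing in $\rho$, and is at most $d_lw_r\le m_l$ at $\rho=R(\theta^*)$. Let $\bar\rho_l\le\infty$ be the largest $\rho$ at which the width is at most $9m_l$. This radius is deterministic. If it is finite, the width there equals $9m_l$.

By Fact 1, except with probability $2e^{-4^lk}$,
$$\sup_{h\in T_l(\bar\rho_l)}\langle N,h\rangle\le10C_0\,\frac{c_0\eta^2r}{\sqrt k}\,m_l=\Big(\frac{\eta d_l}4\Big)^2.\tag{9}$$

We show by downward induction that $\|u_l-\theta^*\|\le d_l$. This holds for $l=L$. Assume it for $l$, and condition on $u_l$. The variable
$$S(\rho)=\sup\{\langle\xi_l,\theta-u_l\rangle:\theta\in\rho\Omega_R\cap\mathbb B(u_l,2d_l)\}$$
is $2d_l$-Lipschitz in $\xi_l$. We have
$$\mathbb B(\theta^*,d_l)\subseteq\mathbb B(u_l,2d_l)\subseteq\mathbb B(\theta^*,3d_l).$$
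Hence $\mathbb ES(R(\theta^*))\le3d_lw_r\le3m_l$, and $\mathbb ES(\bar\rho_l)\ge9m_l$ when $\bar\rho_l<\infty$. By Fact 2, except with probability $2e^{-4^lk}$, the first variable is less than $6m_l$ and the second is at least $6m_l$. By (6), this means
$$R(\theta^*)\le\rho_l\le\bar\rho_l.$$

Let $h=u_{l-1}-\theta^*$. Since $\theta^*\in\rho_l\Omega_R$, the projection satisfies $\|h\|^2\le\langle e+N,h\rangle$. By convexity, $\min\{1,d_l/\|h\|\}\,h\in T_l(\bar\rho_l)$. So (9) yields
$$\|h\|^2\le\|e\|\,\|h\|+(\eta d_l/4)^2\max\{1,\|h\|/d_l\}.$$
As $\|e\|\le r\le d_l/4$, this rules out $\|h\|>d_l$. Therefore
$$\|h\|\le\|e\|+\eta d_l/4\le d_{l-1}.$$
This closes the induction, and for $l=2$ it gives $\|u_1-\theta^*\|\le\|e\|+\eta r$. The total failure probability is at most $\sum_{l\ge2}4e^{-4^lk}\le e^{-k}$.

Problem (6) is a query in which $\mathcal L$ is the indicator function of a convex set. Each level thus uses at most two queries. ∎

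## D Instruments and Incompressibility

### D.1 Proof of Lemma 3

Let $h=\theta^*-\theta$ and $x=\langle X,h\rangle$, so that $\mathbb Ex^2\le\|h\|^2\le r^2$. Since $0\le\chi'\le1$ and $|\chi''|\le1/M$,
$$|\chi(\omega+x)-\chi(\omega)-\chi'(\omega)x|\le\min\{|x|,x^2/M\}\le|x|^{3/2}M^{-1/2}.$$
Put $b=\mathbb E\chi'(\omega)$. As $\mathbb P(|\omega|\le M)\ge\frac12$ and $\tanh'(1)>\frac25$, we have $\frac15\le b\le1$. By independence, $\mathbb EZ\chi(\omega)=0$. Hölder's inequality with exponents $4$ and $4/3$, applied in each direction, gives
$$\big\|\mathbb EV(\theta)-b\,\mathbb E[ZX^T]h\big\|\le2\|h\|^{3/2}M^{-1/2}\le\alpha\|h\|/10.$$
The matrix $\mathbb E[ZX^T]$ has operator norm at most one, and $|\chi|\le M$. Consequently,
$$\langle\mathbb EV,h\rangle\ge\frac{\alpha}{10}\|h\|^2,\qquad\|\mathbb EV\|\le1.1\|h\|,\qquad V-\mathbb EV\ \text{ is }\ \frac{CM}{\sqrt n}\text{-sub-Gaussian}.\tag{10}$$

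Write $\theta+\frac\alpha{20}V=\theta^*+e+N$, with $e=\frac\alpha{20}\mathbb EV-h$ and $N=\frac\alpha{20}(V-\mathbb EV)$. By (10),
$$\|e\|^2\le\Big(1-\frac{\alpha^2}{100}+\frac{1.21\,\alpha^2}{400}\Big)\|h\|^2\le\Big(1-\frac{\alpha^2}{150}\Big)r^2,$$
so $\|e\|\le(1-3\eta)r$. Also $M\sqrt{k(r)/n}\le402\,\alpha^{-2}\sqrt{c_1}\,r$. If $c_1\le c\,\alpha^4\eta^4/\Lambda$, then $N$ is $\big(c_0\eta^2r/\sqrt{\Lambda k(r)}\big)$-sub-Gaussian. Property (D) with $k=\Lambda k(r)$ now gives (S). ∎

### D.2 Proof of Theorem 2

*Instruments imply incompressibility.* Suppose the design is not $a$-incompressible, as witnessed by $F$, $k$ and $U$. Put $Y=P_FX$ and $\hat Y=\mathbb E[Y\mid U]$. Let $Z$ be any 1-sub-Gaussian vector that is conditionally independent of $U$ given $X$. Then $I(Z;U)\le ak$, $\mathbb E\|P_FZ\|^2\le k$ and $\mathbb E\|\hat Y\|^2\le k$. By Cauchy–Schwarz and Fact 5,
$$\mathbb E\langle Z,Y\rangle=\mathbb E\langle P_FZ,Y-\hat Y\rangle+\mathbb E\langle\mathbb E[Z\mid U],\hat Y\rangle\le(1+\sqrt2)\sqrt a\,k<3\sqrt a\,k.\tag{11}$$
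An instrument of strength $\alpha$ has $\mathbb E\langle Z,Y\rangle\ge\alpha k$. This contradicts (11) when $a=\alpha^2/9$.

*Incompressibility implies an instrument.* The functions $z$ for which $z(X)$ is 1-sub-Gaussian form a convex, bounded subset of $L_2$, which is closed by Fatou's lemma. This set is weakly compact, so the matrices $\mathbb E[z(X)X^T]$ form a compact convex set. By the minimax theorem, it suffices to show that for each $A\succeq0$ of trace one, some such $z$ satisfies
$$\mathbb E\langle z(X),AX\rangle\ge a^{3/2}/3.$$
We may use additional randomness, since $\mathbb E[Z\mid X]$ is 1-sub-Gaussian whenever $Z$ is.

Let $A$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and orthonormal eigenvectors $v_i$. For each $j\ge0$ with $2^{j+1}-1\le p$, let $F_j$ be the span of $\{v_i:2^j\le i<2^{j+1}\}$. Let $Y_j=P_{F_j}X$, and let the $G_j$ be standard Gaussian vectors on $F_j$, independent of each other and of $X$. Define
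$$U_j=\big(\sqrt a\,Y_i+G_i\big)_{i\le j},\qquad Z_j=\mathbb E[G_j\mid U_j],\qquad Z=\sum_jZ_j.$$
By Jensen's inequality,
$$\mathbb E\big[e^{\langle u,Z_j\rangle}\mid U_{j-1}\big]\le e^{\|P_{F_j}u\|^2/2}.$$
Since $Z_0,\dots,Z_{j-1}$ are functions of $U_{j-1}$, iterating this bound shows that $Z$ is 1-sub-Gaussian.

By Fact 5, $I(X;U_j)\le\frac a2(2^{j+1}-1)\le a2^j$. Incompressibility therefore gives $\operatorname{tr}\Sigma_j\ge a2^j$, where $\Sigma_j=\mathbb E\operatorname{Cov}(Y_j\mid U_j)$. Next, $Z_j=G_j+\sqrt a\,(Y_j-\mathbb E[Y_j\mid U_j])$, so $\mathbb EZ_jY_j^T=\sqrt a\,\Sigma_j$. Hence
$$\mathbb E\langle Z,AX\rangle=\sqrt a\sum_j\operatorname{tr}(A\Sigma_j)\ge a^{3/2}\sum_j2^j\lambda_{2^{j+1}-1}.$$
The last sum is at least $\lambda_1$. Comparing each term with the next dyadic block shows that it is also at least $\frac12\sum_{i\ge2}\lambda_i$. It is therefore at least $\frac13$. ∎

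### D.3 Proof of Theorem 3

Let $F$, $k$, $U$ and $Y=P_FX$ be as in (11), and put $m=3\sqrt a\,k$.

*Step 1: a set of small width that absorbs the design.* Let $G$ be standard Gaussian on $F$. Any coupling of $G$ and $Y$ extends to one in which $G$ and $U$ are conditionally independent given $X$. By (11) and Fact 6, there is a conjugate pair with $\mathbb E\phi(G)+\mathbb E\phi^*(Y)\le m$.

Put $f=\phi^*+\mathbb E\phi(G)$, a convex function on $F$. For $x\in F$,
$$\langle G,x\rangle\le\phi(G)-\mathbb E\phi(G)+f(x).\tag{12}$$
Taking expectations shows that $f\ge0$. Jensen's inequality gives $f(0)\le\mathbb Ef(Y)\le m$. The closed convex set $S=\{f\le2m\}$ contains $0$. By (12), $w(S)\le2m$, so $S$ is compact. By convexity of $f$, each $Y_i=P_FX_i$ lies in $s_iS$, where $s_i=1+f(Y_i)/m$ and $\mathbb Es_i\le2$.

*Step 2: the posterior.* Draw $\theta^*\sim N(0,P_F/k)$. Chernoff's and Markov's inequalities give
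$$\mathbb P(\|\theta^*\|\le0.1)\le0.17,\qquad\mathbb P(\|\theta^*\|>10)\le0.01.$$
Let $\mathbf Y$ be the matrix with rows $Y_i$, and let $\mathbf y$ be the response vector. Given the data, $\theta^*$ is Gaussian with covariance at most $P_F/k$ and mean
$$\bar\theta=\sum_ib_iY_i,\qquad b=(\mathbf Y\mathbf Y^T+kI)^{-1}\mathbf y.$$
Given the design, $b$ is centered with covariance $k^{-1}(\mathbf Y\mathbf Y^T+kI)^{-1}\preceq k^{-2}I$. Hence $\mathbb E\sum_i|b_i|s_i\le2n/k$. With probability at least $0.99$,
$$\bar\theta\in K_1:=\frac{200n}{k}(S-S).$$
For small enough $c$, we have $w(K_1)\le2400\,n\sqrt a\le0.01$. As $K_1$ is symmetric, this also gives $K_1\subseteq0.02B_2^p$.

Let $\hat\theta_0$ be any randomized function of the data alone. Anderson's inequality, applied to the posterior, yields
$$\mathbb P(\|\hat\theta_0-\theta^*\|\le0.08)\le\mathbb P(\|\bar\theta-\theta^*\|\le0.08)\le0.18.\tag{13}$$

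*Step 3: the norm.* Let $t=\log(200Q)$, and let $C_2$ be a large constant.

If $k\le C_2t$, take $R(\theta)=\|P_F\theta\|+\sqrt p\,\|P_{F^\perp}\theta\|$. For $\theta^*\in F$ we have $\bar A_c\subseteq(F\cap B_2^p)+p^{-1/2}B_2^p$, so $w(\bar A_c)\le\sqrt k+1$. This norm does not depend on $\theta^*$. The theorem then follows from (13) by averaging over $\theta^*$.

If $k>C_2t$, define
$$K_0=K_1+\sqrt{2t/k}\,(F\cap B_2^p)+p^{-1/2}B_2^p,$$
so that $w(K_0)\le3\sqrt t$. Let $R_0$ be the norm with unit ball $K_0$, and let $R$ be the norm with unit ball $\operatorname{conv}(K_0\cup\{\pm\theta^*\})$. Then $R\le R_0$, and the dual norms satisfy
$$R^*(q)=\max\{R_0^*(q),|\langle q,\theta^*\rangle|\}.$$

Since $\mathbb ER_0^*(\theta^*)\le3\sqrt{t/k}$, we have $R_0^*(\theta^*)\le0.005$ with probability at least $0.99$. Suppose this holds and $\|\theta^*\|\ge0.1$. Every $x\in\operatorname{conv}(K_0\cup\{-\theta^*\})$ then satisfies $\langle x,\theta^*\rangle\le\|\theta^*\|^2/2$, and hence $\|x-\theta^*\|\ge\|\theta^*\|/2$. It follows that $R(\theta^*)=1$, and that $\operatorname{cone}(E_c)$ consists of the nonnegative multiples of these vectors $x-\theta^*$. Thus
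$$\bar A_c\subseteq\frac2{\|\theta^*\|}\big(K_0+[-2,0]\,\theta^*\big),\qquad w(\bar A_c)\le60\sqrt t+4.$$

*Step 4: the queries.* Run the estimator with the norm $R_0$ and a fixed rule for choosing answers. Call its output $\hat\theta_0$. Each answer $x$ has a certificate $q$ of optimality.

- For a query of the first kind, take $q\in\partial R_0(x)$ with $-q\in\partial\mathcal L(x)$.
- For a projection, take $q=v-x$, so that $\langle q,x\rangle=\rho R_0^*(q)$.

These certificates depend only on the data and on the randomness of the estimator. So, with probability at least $1-2Qe^{-t}=0.99$, all of them satisfy
$$|\langle q,\theta^*-\bar\theta\rangle|\le\sqrt{2t/k}\,\|P_Fq\|.$$
If also $\bar\theta\in K_1$, then $|\langle q,\theta^*\rangle|\le R_0^*(q)$, that is, $R^*(q)=R_0^*(q)$.

In that case every answer is also correct for $R$. For the first kind of query, $R^*(q)\le1$ and
$$R(x)\ge\langle q,x\rangle=R_0(x)\ge R(x),$$
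so $q\in\partial R(x)$ and the minimum is unchanged. For a projection, $R(x)\le\rho$ and $\langle q,x\rangle=\rho R^*(q)$.

Answer queries to $R$ by returning the answer for $R_0$ whenever it is correct. On the events above, $\hat\theta=\hat\theta_0$. Together with (13), the excluded events have total probability at most $0.18+0.18+0.03<\frac12$. Averaging over $\theta^*$ gives a parameter, and with it a norm, having the stated properties. ∎

## E Generalized Linear Models

**Proof of Theorem 4.** Lemmas 1 and 2 do not use the model, so it suffices to construct a step satisfying (S). Fix $\theta\in\mathbb B(\theta^*,r)$, and put $k=k(r)$ and $\delta=\alpha r/10$.

Let $K$ be the union of those sets $\rho\Omega_R\cap\mathbb B(\theta,r)$ whose width is at most $2r\sqrt k$. These sets are nested, so $w(K)\le2r\sqrt k$. The set with $\rho=R(\theta^*)$ lies in $\theta^*+(E_c\cap2rB_2^p)$ and is therefore included. Hence $\theta^*\in K$. (For other inputs $K$ may be empty, and the step then returns $\theta$.)

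Let $\mathcal N$ be a maximal $\delta$-separated subset of $K$. By Fact 3, $\log|\mathcal N|\le Ck/\alpha^2$. For $\vartheta\in\mathcal N$ and $u\in\mathcal N-\mathcal N$, define
$$\Phi(\vartheta,u)=\mathbb E\big[\operatorname{sign}\langle X,u\rangle\,\big(y-\mu(\langle X,\vartheta\rangle)\big)\big].$$
The variable inside the expectation has variance at most $\sigma^2+4r^2$. Apply Fact 4 with $t=\Lambda k+3\log|\mathcal N|$ and take a union bound. With probability at least $1-e^{-\Lambda k}$, this gives estimates $\hat\Phi$ such that
$$\max|\hat\Phi-\Phi|\le Cr\sqrt{c_1(\Lambda+\alpha^{-2})}\le\delta,$$
provided $c_1\le c\,\alpha^2/(\Lambda+\alpha^{-2})$.

Let $\mathsf S_r(\theta)=\hat\vartheta$ be a minimizer of $\max_u|\hat\Phi(\vartheta,u)|$ over $\vartheta\in\mathcal N$. Choose $\theta^\circ\in\mathcal N$ within $\delta$ of $\theta^*$. Since $\mu$ is 1-Lipschitz, $|\Phi(\theta^\circ,u)|\le\delta$ for all $u$. Hence $|\Phi(\hat\vartheta,u)|\le3\delta$ for all $u$. For $u=\theta^\circ-\hat\vartheta$, monotonicity of $\mu$ and (8) give
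$$\Phi(\hat\vartheta,u)\ge\mathbb E\big|\mu(\langle X,\theta^\circ\rangle)-\mu(\langle X,\hat\vartheta\rangle)\big|-\delta\ge\alpha\|\theta^\circ-\hat\vartheta\|-\delta.$$
Therefore $\|\hat\vartheta-\theta^*\|\le4\delta/\alpha+\delta\le r/2$, which proves (S).

For the second assertion, use (7) with $\alpha^2/\kappa$ in place of $\alpha$ and with
$$V(\theta)=\frac1{n\kappa}\sum_iX_i\big(y_i-\mu(\langle X_i,\theta\rangle)\big).$$
Let $h=\theta^*-\theta$ and $\Delta\mu=\mu(\langle X,\theta^*\rangle)-\mu(\langle X,\theta\rangle)$. Then $\langle X,h\rangle\,\Delta\mu\ge(\Delta\mu)^2$, so (8) gives $\langle\mathbb EV,h\rangle\ge\alpha^2\|h\|^2/\kappa$. Also $\|\mathbb EV\|\le\|h\|$. The residuals are bounded by one, so $V-\mathbb EV$ is $(C/\sqrt n)$-sub-Gaussian. Thus (10) holds, and the rest of the proof of Lemma 3 applies. ∎

## References

[1] A. Banerjee, S. Chen, F. Fazayeli, V. Sivakumar. Estimation with norm regularization. arXiv:1505.02294, 2015.

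[2] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 2012.

[3] C. Thrampoulidis, S. Oymak, B. Hassibi. Simple error bounds for regularized noisy linear inverse problems. arXiv:1401.6578, 2014.

[4] C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897, 2016.

[5] V. Sivakumar, A. Banerjee, P. Ravikumar. Beyond sub-Gaussian measurements: High-dimensional structured estimation with sub-exponential designs. *NIPS*, 2015.

[6] M. Genzel, C. Kipp. Generic error bounds for the generalized Lasso with sub-exponential data. arXiv:2004.05361, 2020.

[7] J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In *Sampling Theory, a Renaissance*, 2015.

[8] G. Lecué, S. Mendelson. Regularization and the small-ball method I: Sparse recovery. *Ann. Statist.*, 2018.

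[9] G. Lugosi, S. Mendelson. Regularization, sparse recovery, and median-of-means tournaments. *Bernoulli*, 2019.

[10] G. Lecué, S. Mendelson. Sparse recovery under weak moment assumptions. *J. Eur. Math. Soc.*, 2017.

[11] S. Mendelson. On multiplier processes under weak moment assumptions. In *Geometric Aspects of Functional Analysis*, 2017.

[12] L. Goldstein, S. Minsker, X. Wei. Structured signal recovery from non-linear and heavy-tailed measurements. *IEEE Trans. Inform. Theory*, 2018.

[13] S. Oymak, J. A. Tropp. Universality laws for randomized dimension reduction, with applications. arXiv:1511.09433, 2015.

[14] D. Bartl, S. Mendelson. Do we really need the Rademacher complexities? Preprint, 2025.

[15] Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.

[16] S. Oymak, B. Recht, M. Soltanolkotabi. Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory*, 2018.

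[17] Z. Yang, K. Balasubramanian, H. Liu. High-dimensional non-Gaussian single index models via thresholded score function estimation. *ICML*, 2017.

[18] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. *NIPS*, 2015.

[19] O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.

[20] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[21] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[22] J. Liu. Simple and sharp generalization bounds via lifting. Preprint, 2025.

[23] R. Pathak, N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

[24] B. Klartag, J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.*, 2025.

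[25] N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.

[26] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[27] C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
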